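# Gaussian Populations Escape the Homogenization Death Spiral: A Sharp Tail Threshold for Human-AI Self-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative AI that is retrained on its users' outputs can lose diversity from one generation to the next. In the Bayesian model of Castro, Gao, and Martin, this homogenization death spiral ends in collapse when preferences are bounded, and those authors conjecture that it also occurs for a Gaussian population. We disprove the conjecture. With Gaussian preferences, the variance of outputs has a positive floor at every interaction cost, and retraining never multiplies a user's loss by more than a universal constant. We then locate the boundary of the spiral. If the preference density decays like $\exp(-e^{\kappa\theta^2})$ and the interaction cost is $\lambda$, the spiral occurs when $\lambda\kappa>1/2$ and does not occur when $\lambda\kappa<1/2$.

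## 1. Introduction

Content made with generative artificial intelligence (AI) increasingly ends up in the training data of later systems. A writer who spends little time explaining her taste receives something close to the system's default. If the result is used for training, the next system finds her taste less plausible, and she must work harder to obtain it.

Castro, Gao, and Martin (2023), henceforth CGM, turn this feedback into a Bayesian model. They speak of a *death spiral* when the variance of outputs tends to zero. Their central long-run result, Theorem 3, shows that a symmetric, atomless population with bounded support collapses to a point in finitely many rounds. For unbounded support and finite variance, they exclude collapse in finite time, but not in the limit (Proposition 6). For certain polynomial tails with infinite variance, they show that the output variance stays infinite (Proposition 7).

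These results leave the long run undetermined for every unbounded population with finite variance, including the Gaussian population on which the model is built. In a footnote to their Section 5.2, CGM state that they expect a spiral in the Gaussian case, and they leave the question open. We ask:

*Does a Gaussian population lose all of its diversity in the long run?*

Bounded support and infinite variance are also far apart, and the interaction cost does not affect the conclusion in either case. We therefore ask:

*How rare must the most unique users be for the spiral to occur, and how does the answer depend on the cost of communicating with the AI?*

### 1.1. Contributions

We first show that a Gaussian population has no death spiral, whatever the interaction cost (Theorem 1). At every round, each user's loss is at most a universal constant times her loss before any retraining. The variance of outputs has a positive floor, and a small constant cost preserves almost all of the population variance forever.

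We then identify the threshold between collapse and survival (Theorem 2). It lies at the doubly exponential tail $\exp(-e^{\theta^2/(2\lambda)})$. Lighter tails spiral, which extends the collapse of CGM to unbounded populations. Heavier tails do not.

## 2. Literature review

**Related studies on model collapse.** Shumailov et al. (2024) show that recursive training erodes the tails of a distribution, and Dohmatob et al. (2024) study the effect of lost tails on scaling laws. Collapse can be avoided by mixing in or accumulating real data (Bertrand et al. 2024, Gerstgrasser et al. 2024). Turgeman and Tirer (2026) give an exact condition on the inflow of real data for iterated Gaussian estimation. Our loop has no estimation error, and no unassisted human data enters after the start.

**Related studies on human-AI interaction.** Recent models tie collapse to creators' incentives (Dai et al. 2026), to adoption decisions (Baumann et al. 2026), and to preferences that evolve with the model (Wei et al. 2026). Their dynamics differ from ours. To our knowledge, the results of CGM listed above are the strongest available for this loop. We refer throughout to the revised version of their paper that contains those results.

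**Related studies on the modeling approach.** The model is that of CGM, whose communication cost follows Sims (2003) and Gentzkow and Kamenica (2014). We adapt two of their arguments: a bound on the effect of very noisy signals, and the use of the expected excess beyond a cutoff to erode the edge of a distribution. Both are marked where they appear. Lemma 1(a) is a familiar empirical Bayes inequality (see Jiang and Zhang 2009), and the reduced problem in Section 5.1 is a Moreau envelope (Moreau 1965).

## 3. Model Setup

Preferences $\theta\in\mathbb R$ follow a fixed distribution $\pi_p$ with a bounded, even density $p$ and finite variance $\sigma^2$. A user chooses a precision $u>0$ and sends the signal $s=\theta+Z/\sqrt u$, where $Z$ is an independent standard normal variable. An AI with symmetric prior $\pi$ returns the posterior mean

$$
Y=g_u(s)\triangleq\frac{\int x\,e^{-u(x-s)^2/2}\,\pi(dx)}{\int e^{-u(x-s)^2/2}\,\pi(dx)}.
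$$

The user may also choose $u=0$ and receive the default output $Y=0$.

Her *fidelity error* is $\mathcal E_\pi(\theta,u)\triangleq\mathbb E[(Y-\theta)^2\mid\theta]$. Her *communication cost* is $\lambda J(u)$, where $\lambda>0$ is the interaction cost and $J(u)\triangleq I(\theta;\sqrt u\,\theta+Z)$ is the mutual information under $\pi_p$. Her optimal loss is

$$
W_\pi(\theta)\triangleq\min_{u\ge0}\{\mathcal E_\pi(\theta,u)+\lambda J(u)\}.
$$

Ties are resolved by a measurable rule that is even in $\theta$. We write $\pi^+$ for the distribution of $Y$ when $\theta\sim\pi_p$ and all users optimize.

The *self-training loop* is $\pi_0=\pi_p$, $\pi_{t+1}=\pi_t^+$. Let $Y_t$ be the output at round $t$, and let $W_t\triangleq W_{\pi_t}$. A death spiral occurs if $\mathbb V(Y_t)\to0$. Our results hold for every sequence of tie-breaking rules.

### 3.1. Discussion of the Model

This is the loop in Section 5 of CGM. Nobody can opt out, and the interaction cost is constant. We add the assumption of a bounded density, which ensures that $J(u)=\frac12\ln u+O(1)$ for large $u$.

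We measure the rarity of unique users by the *tail index*

$$
\kappa\triangleq\lim_{x\to\infty}\frac{\ln\ln\bigl(e+1/p(x)\bigr)}{x^2}\in[0,\infty],\tag{1}
$$

with $1/0=\infty$. Gaussian, Laplace, logistic, and finite-variance Student populations have $\kappa=0$. A density proportional to $\exp(-e^{\kappa x^2})$ has index $\kappa>0$. Bounded support gives $\kappa=\infty$.

Dividing preferences by $\sqrt\lambda$ divides losses and variances by $\lambda$. It replaces $(\lambda,\sigma^2,\kappa)$ by $(1,\sigma^2/\lambda,\lambda\kappa)$, so it suffices to prove our results for $\lambda=1$. All proofs are in the Online Supplement.

## 4. The Gaussian Population: No Death Spiral

We begin with the case that CGM leave open.

**Theorem 1 (Gaussian Populations Stay Diverse).** *There is a universal constant $C$ such that, for $\pi_p=\mathcal N(0,\sigma^2)$, every $\sigma,\lambda>0$, and every $t\ge0$:*

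1. *$W_t(\theta)\le C\,W_0(\theta)$ for every user $\theta$;*
2. *$\mathbb V(Y_t)\ge\sigma^2\exp\{-C(1+\lambda/\sigma^2)\}$;*
3. *$\mathbb E[(Y_t-\theta)^2]\le C\lambda\ln(e+\sigma^2/\lambda)$.*

*In particular, there is no death spiral, and $\sup_t|\mathbb V(Y_t)-\sigma^2|\to0$ as $\lambda\to0$.*

The result comes from a repair mechanism that takes two rounds. Suppose that very unique users obtain outputs even roughly near their preferences. The next prior then has a cluster far from the center, although it may also have wide gaps. Users near that cluster are well served at a moderate precision. Their signals are noisy enough to spread some outputs over the gaps between the cluster and the center. The mass that lands there is tiny, but the cost of reaching a region of mass $m$ grows only like $\ln\ln(1/m)$. One round later, users in those gaps are therefore well served too.

The exponent in item 2 has the right order. For $\lambda\ge\sigma^2$, users with $\theta^2\le\lambda/4$ take the default at round $0$ (CGM, Lemma 1). Hence $\mathbb V(Y_0)\le4\,\mathbb E[\theta^2\mathbf 1\{\theta^2>\lambda/4\}]$, which is already exponentially small in $\lambda/\sigma^2$.

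Item 3 bears on mitigation. Proposition 8 of CGM restores diversity along a sequence of costs that tends to zero. For Gaussian preferences, one small constant cost retains nearly all of it at every round.

The theorem also shows why simulations point the other way. Every truncated Gaussian collapses by Theorem 3 of CGM, so removing the truncation and letting $t\to\infty$ do not commute.

## 5. Homogenization Driver: A Sharp Tail Threshold

We now allow general tails. The outcome is governed by the product of the interaction cost and the tail index.

**Theorem 2 (Threshold for the Death Spiral).** *Suppose that the limit (1) exists.*

1. *If $\lambda\kappa>1/2$, then $\mathbb V(Y_t)\to0$.*
2. *If $\lambda\kappa<1/2$, then $\limsup_t\mathbb V(Y_t)>0$, so there is no death spiral.*
3. *If $\lambda\kappa<1/400$, and in particular if $\kappa=0$, then $\inf_t\mathbb V(Y_t)>0$.*

When $0<\kappa<\infty$, the population has the critical interaction cost $1/(2\kappa)$. Above it, the variance vanishes in the limit, although it is positive at each round by Proposition 6 of CGM. In the rest of this section we set $\lambda=1$ and explain the constant $1/2$.

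### 5.1. Individual level: the price of an output

Define the *price* of an output $y$ under the prior $\pi$ by

$$
h_\pi(y)\triangleq\tfrac12\ln\ln\Bigl(e+\frac1{\pi([y-1,y+1])}\Bigr)\in[0,\infty].
$$

Let $F_\pi(\theta,y)\triangleq(\theta-y)^2+h_\pi(y)$ and $U_\pi(\theta)\triangleq\inf_yF_\pi(\theta,y)$. We call $y$ an *$\varepsilon$-target* of $\theta$ if $F_\pi(\theta,y)\le U_\pi(\theta)+\varepsilon\theta^2$. Along the loop we write $h_t$ and $U_t$. Let $\mathcal P$ be the set of symmetric priors with second moment at most $4\sigma^2$. It contains every $\pi_t$.

**Proposition 1 (Unique Users Choose a Target).** *For every $\varepsilon>0$ there is $\theta_\varepsilon$ with the following property. Let $\pi\in\mathcal P$, let $\theta\ge\theta_\varepsilon$, and let $u$ be optimal for $\theta$. With probability at least $1/2$, her output is within $\varepsilon\theta$ of an $\varepsilon$-target $y$ that satisfies $|h_\pi(y)-J(u)|\le\varepsilon\theta^2$.*

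A very unique user thus behaves as if she picked an output from a price list. This holds however irregular the prior has become.

### 5.2. Societal level: how prices evolve

Suppose that prices are close to $ky^2$. User $\theta$ then targets $\theta/(1+k)$ and pays $k\theta^2/(1+k)^2$, which is at most $\theta^2/4$. Her output enters the next prior with the rarity of her type, which corresponds to the price $\kappa\theta^2/2$. If $\kappa>1/2$, this exceeds what she paid for every $k$, and prices keep rising. The exact recursion also accounts for signal noise.

**Proposition 2 (Prices Rise Above the Threshold).** *Let $1/2<\kappa<\infty$ and $c\triangleq\kappa/2$. If $\pi\in\mathcal P$ and $h_\pi(y)/y^2\to k\in(1/4,\infty)$ as $y\to\infty$, then*

$$
\frac{h_{\pi^+}(y)}{y^2}\longrightarrow k^+\triangleq\frac{2ck}{c+k/(1+k)^2}\ \ge\ \frac{2c}{c+1/4}\,k .
$$

Below the threshold, we do not track the whole price list. We follow one well-served type and show that it moves toward the center.

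**Proposition 3 (Well-Served Types Move Inward).** *Let $\kappa<1/2$. There are $\omega\in(1/4,1/2)$, $0<\rho_1<\rho_2<1$, and $x_1$ with the following property. If $x\ge x_1$ and $U_t(x)\le\omega x^2$, then $U_{t'}(x')\le\omega x'^2$ for some $t'\in\{t+1,t+2\}$ and some $x'\in[\rho_1x,\rho_2x]$.*

At round $0$, all sufficiently unique types are well served. Chains that start farther out reach a fixed bounded range later, and each arrival restores a fixed amount of variance.

## 6. Conclusions

In this model, and among populations with a tail index, full homogenization requires doubly exponential or lighter tails. Gaussian preferences are far on the safe side. The protection comes from extremely rare users, however. Our constants are large, and the variance floor can be very small.

Two questions remain open. We do not decide the boundary case $\lambda\kappa=1/2$. For $1/400\le\lambda\kappa<1/2$, we prove that the variance returns to a fixed positive level infinitely often, but not that it has a floor.

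---

# Online Supplement

## A. Posterior Means and Users' Losses

**Setting.** Throughout, $\lambda=1$, $M\triangleq4\sigma^2$, $R\triangleq\sqrt{2M}$, and $\phi$ is the standard normal density. A *window* is an interval $[y-1,y+1]$. By Chebyshev's inequality and symmetry, every $\pi\in\mathcal P$ has $\pi([-R,0])\ge1/4$. When a user is fixed, probabilities refer to her signal noise. We drop the subscript $\pi$ when the prior is clear.

We use two facts from the Online Supplement of CGM, contained in their lemmas on posterior means for general priors and on the existence of optimal signals.

- For $\pi\in\mathcal P$ and $u>0$, the map $g_u$ is odd and continuously differentiable. Its derivative is $u$ times the posterior variance.
- For $\pi\in\mathcal P$, every type has an optimal precision, a measurable even selection exists, and $\pi^+\in\mathcal P$.

Let $\nu^2\in(0,\sigma^2]$ be the entropy power of $\pi_p$. It is positive because $p$ is bounded, and it equals $\sigma^2$ in the Gaussian case. The entropy power inequality and the Gaussian maximum-entropy bound (Cover and Thomas 2006) give

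$$
\tfrac12\ln(1+\nu^2u)\le J(u)\le\tfrac12\ln(1+\sigma^2u).\tag{2}
$$

The function $W$ is even. For an optimal $u$, comparison with the default, the bound (2), and the triangle inequality give, respectively,

$$
J(u)\le W(\theta)\le\theta^2,\qquad u\le\nu^{-2}e^{2J(u)},\qquad \mathbb E[Y^2\mid\theta]\ge\bigl(|\theta|-\sqrt{W(\theta)}\bigr)^2.\tag{3}
$$

**Lemma 1 (Prior mass makes an output affordable).** *Let $\pi\in\mathcal P$, $u>0$, and $N(s)\triangleq\int e^{-u(x-s)^2/2}\pi(dx)$.*

*(a) If $X$ has the posterior distribution given $s$, then*
$$\mathbb E(X-s)^2\le\frac2u\ln\frac1{N(s)}\le s^2+M.$$
*In particular, $0\le g_u'(s)\le u(s^2+M)$.*

*(b) If $\pi([b-1,b+1])\ge e^{-L}$ with $L\ge1$, then for all $s$ and $\theta$,*
$$(g_u(s)-s)^2\le(|s-b|+1)^2+2L/u,\qquad W(\theta)\le(|\theta-b|+5)^2+J(L).$$

*Proof of Lemma 1.* (a) Bayes' rule gives $\mathbb E\,e^{u(X-s)^2/2}=1/N(s)$, so the first inequality is Jensen's. The second is Jensen's inequality under $\pi$, which has mean zero. The posterior variance is at most $\mathbb E(X-s)^2$, which bounds $g_u'$.

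(b) We have $N(s)\ge e^{-L-u(|s-b|+1)^2/2}$, so (a) gives the first bound. Now let user $\theta$ choose $u=L$. Then $|s-\theta|\le|Z|$, and therefore $|Y-\theta|\le|\theta-b|+2|Z|+1+\sqrt2$. Taking $L^2$ norms gives the second bound. ∎

**Lemma 2 (Signal noise fills gaps).** *Let $\pi\in\mathcal P$ and $z\ge0$. Let a user $\theta\ge0$ use precision $u>0$, and put $P\triangleq\mathbb P(Y\in[z,z+1])$.*

*(a) If $S\ge\max\{\theta,1\}$ and $g_u(S)\ge z+1$, then $-\ln P\le uS^2+1+\ln(S^2+M)$.*

*(b) If $\pi([b-1,b+1])\ge e^{-L}$ with $L\ge1$ and $b\ge z+3$, then, with $B\triangleq\max\{\theta,b\}$,*
$$-\ln P\le2uB^2+4L^2/u+1+\ln(B^2+M).$$

*Proof of Lemma 2.* (a) Since $g_u(0)=0$, there are $0\le s_1<s_2\le S$ with $g_u(s_1)=z$ and $g_u(s_2)=z+1$. Lemma 1(a) gives $s_2-s_1\ge1/(u(S^2+M))$. On $[0,S]$, the signal has density at least $\sqrt u\,\phi(\sqrt u\,S)$. Hence
$$P\ge\frac{\phi(\sqrt u\,S)}{\sqrt u\,(S^2+M)}.$$
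Take logarithms and use $-\ln\phi(0)\le1$ and $\frac12\ln u\le uS^2/2$.

(b) Let $S=B+L/u$. Lemma 1(b) gives $(S-g_u(S))^2\le(S-b+1)^2+2L/u\le(S-b+2)^2$. Thus $g_u(S)\ge b-2\ge z+1$. Apply (a), using $uS^2\le2uB^2+2L^2/u$ and $\ln(S^2+M)\le\ln(B^2+M)+2L/u$. ∎

## B. Results in Section 4

We prove one bound that yields both Theorem 1 and item 3 of Theorem 2. For $x\ge1$, define

$$
\Psi(x)\triangleq\sup_{x\le z\le7x}\ln\Bigl(e+\frac1{p(z)}\Bigr),\qquad
Q(x)\triangleq\frac{\sigma^2}{\nu^2}\,x^2\bigl[1+\sigma^2(\Psi(x)+x+\sigma)\bigr],
$$

and $D(x)\triangleq63+\frac12\ln Q(x)$. Every unit interval in $[x,7x]$ has population mass at least $e^{-\Psi(x)}$.

**Lemma 3 (Two-round repair).** *Suppose that $x_0\ge1$ and $D(x)\le x^2/16$ for all $x\ge x_0$. Then $W_t(z)\le D(x)$ whenever $t\ge1$, $x\ge x_0$, and $|z|\le x$. Moreover, for all $t\ge0$,*

$$
\mathbb V(Y_t)\ge\tfrac9{16}\,\mathbb E\bigl[\theta^2\mathbf 1\{|\theta|\ge x_0\}\bigr].\tag{4}
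$$

*Proof of Lemma 3.* Since $Q\ge1$, the hypothesis forces $x_0\ge31$. Put $L(x)\triangleq\Psi(x)+x$ and consider two statements about round $t$.

- $(\mathrm I_t)$: for every $x\ge x_0$, some $b\in[2x,6x]$ has $\pi_t([b-1,b+1])\ge e^{-L(x)}$.
- $(\mathrm{II}_t)$: $W_t(x)\le x^2/16$ for every $x\ge x_0$.

Statement $(\mathrm I_0)$ holds with $b=3x$. Statement $(\mathrm{II}_0)$ holds because Lemma 1(b) gives $W_0(x)\le25+J(\Psi(x))\le D(x)$. We show that each statement implies the other at the next round.

*Step 1: $(\mathrm{II}_t)$ implies $(\mathrm I_{t+1})$.* Let $\theta\in[4x,4x+1]$. By Chebyshev's inequality, $|Y_t-\theta|\le\sqrt2\,\theta/4$ with probability at least $1/2$, and then $Y_t\in[2x,6x]$. Thus $\pi_{t+1}([2x,6x])\ge e^{-\Psi(x)}/2$. This interval is covered by at most $3x$ windows centered in it. One of them has mass at least $e^{-\Psi(x)}/(6x)\ge e^{-L(x)}$.

*Step 2: $(\mathrm I_t)$ implies $(\mathrm{II}_{t+1})$.* Fix $x\ge x_0$, take $b$ from $(\mathrm I_t)$, and write $L=L(x)$. By Lemma 1(b), every user $\theta\in[b,b+1]\subset[2x,7x]$ has
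$$W_t(\theta)\le36+J(L)\le D(x)\le x^2/16.$$
She therefore does not take the default. By (2) and (3), her precision satisfies $0<u\le e^{72}\nu^{-2}(1+\sigma^2L)$.

We also have $g_u(\theta)\ge x+1$. Otherwise her output would be below $x+1$ whenever $Z\le0$, and her fidelity error would be at least $(x-1)^2/2>x^2/16$.

Apply Lemma 2(a) with $S=\theta$ and integrate over these users. Since $\ln(49x^2+M)\le14x+4\sigma$, every $z\in[0,x]$ satisfies $\pi_{t+1}([z,z+1])\ge e^{-L'}$, where
$$L'\triangleq\Psi(x)+49e^{72}\nu^{-2}x^2(1+\sigma^2L)+1+14x+4\sigma .$$
Now $1+\sigma^2L'\le(49e^{72}+15)Q(x)\le e^{76}Q(x)$. Lemma 1(b) gives
$$W_{t+1}(z)\le25+J(L')\le D(x)\qquad(|z|\le x).$$
Taking $z=x$ gives $(\mathrm{II}_{t+1})$.

*Conclusion.* Both statements hold at every round, so the last display does too. Since $Y_t$ has mean zero, (4) follows from $(\mathrm{II}_t)$ and (3). ∎

*Proof of Theorem 1.* Here $\nu=\sigma$ and $\Psi(x)\le25x^2/\sigma^2+1+\sigma$. Hence $Q(x)\le30(x+\sigma)^5$ and
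$$D(x)\le65+\tfrac52\ln x+\tfrac52\ln(e+\sigma).$$
Let $x_0\triangleq40\sqrt{\ln(e+\sigma)}$. For $x\ge x_0$, the right side is at most $x^2/20+x^2/640<x^2/16$. Apply Lemma 3 with $x=\max\{|\theta|,x_0\}$. With $d\triangleq\theta^2+\sigma^2$ and a universal $C_1\ge2$, we obtain for $t\ge1$

$$
W_t(\theta)\le\min\{\theta^2,\ C_1\ln(e+d)\}.\tag{5}
$$

At round $0$, put $w=1/(1+\sigma^2u)\in(0,1]$. The output is $(1-w)s$, so the loss is
$$\sigma^2w(1-w)+\theta^2w^2+\tfrac12\ln(1/w).$$
The choice $w=1/(e+d)$ shows that (5) also holds at $t=0$.

*Item 1.* If $w\ge1/2$, the displayed loss is at least $\theta^2/4$. If $w<1/2$, it is at least
$$dw^2+\tfrac14\ln w^{-2}\ge\tfrac14\ln(1+4dw^2)+\tfrac14\ln w^{-2}\ge\tfrac14\ln(e+d).$$
Thus $W_0(\theta)\ge\frac14\min\{\theta^2,\ln(e+d)\}$, and (5) gives $W_t\le4C_1W_0$.

*Item 2.* Let $a=x_0/\sigma$, so that $a^2\le3200(1+\sigma^{-2})$. By (4),
$$\mathbb V(Y_t)\ge\tfrac9{16}\sigma^2\,\mathbb P(a+1\le Z\le a+2)\ge\tfrac9{16}\sigma^2e^{-a^2-5}.$$

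*Item 3.* Averaging (5) and using Jensen's inequality gives $\mathbb E(Y_t-\theta)^2\le C_1\ln(e+2\sigma^2)$.

The rescaling of Section 3.1 gives the three items for general $\lambda$. The last assertion follows from item 3 and $|\sqrt{\mathbb V(Y_t)}-\sigma|\le(\mathbb E(Y_t-\theta)^2)^{1/2}$. ∎

## C. Results in Section 5

### C.1. The user's reduced problem

In Sections C.1 and C.2, the $O(\cdot)$ and $o(\cdot)$ terms are uniform over priors in $\mathcal P$, rounds, and tie-breaking rules.

Since $\pi([-R,0])\ge1/4$, some $y_*\in[-R,0]$ has $h(y_*)=O(1)$. Hence, as $\theta\to\infty$,

$$
U(\theta)\le F(\theta,y_*)\le\theta^2+O(\theta).\tag{6}
$$

When $h(y)<\infty$, the function $\sqrt{F(\cdot,y)}$ is 1-Lipschitz. Therefore $\sqrt U$ is 1-Lipschitz too. Lemma 1(b) with $L=e^{2h(y)}$ gives $W(\theta)\le(|\theta-y|+5)^2+h(y)+\frac12\ln(1+\sigma^2)$. Minimizing over $y$, we get

$$
\sqrt{W(\theta)}\le\sqrt{U(\theta)}+O(1),\qquad\text{so}\qquad W(\theta)\le U(\theta)+O(\theta).\tag{7}
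$$

*Proof of Proposition 1.* We let $\theta\to\infty$ and distinguish two ranges of precision.

*Case 1: $u\theta^2\le\ln\theta$.* This case follows the small-precision bound of CGM. Suppose that $u>0$, and let $\gamma(w)\triangleq g_u(w/\sqrt u)$. If $X\sim\pi$, then $\sqrt uX+Z$ has density
$$f(w)=\phi(w)\int e^{\sqrt u\,xw-ux^2/2}\pi(dx)\ge\phi(w)e^{-uM/2},$$
by Jensen's inequality. Also $\int\gamma^2f\le M$, because $\gamma$ is a conditional mean of $X$. The Cauchy–Schwarz inequality now gives
$$\mathbb E|Y|=\int|\gamma(w)|\,\phi(w-\sqrt u\,\theta)\,dw\le\bigl(Me^{uM/2}e^{u\theta^2}\bigr)^{1/2}=O(\sqrt\theta).$$
The bound is trivial when $u=0$. Thus, in Case 1,

$$
W(\theta)\ge\mathcal E(\theta,u)\ge\theta^2-O(\theta^{3/2}).\tag{8}
$$

By (6)–(8), $y_*$ is an $\varepsilon$-target for large $\theta$. Both $h(y_*)$ and $J(u)$ are bounded. Markov's inequality gives $|Y-y_*|\le\varepsilon\theta$ with probability $1-o(1)$.

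*Case 2: $u\theta^2>\ln\theta$.* Given the user's signal $s$, draw $X$ from the AI's posterior. We show that $X$ is the required target with probability $1-o(1)$.

First, $X$ is close to $Y$. Gaussian integration by parts, justified by Lemma 1(a), gives
$$\mathbb E(X-Y)^2=\frac{\mathbb E\,g_u'(s)}u=\frac{\mathbb E[Z(Y-\theta)]}{\sqrt u}\le\frac\theta{\sqrt u}\le\frac{\theta^2}{\sqrt{\ln\theta}}.$$
Put $\Delta\triangleq(X-\theta)^2+J(u)-U(\theta)$. Since $\mathbb E(X-\theta)^2=\mathcal E(\theta,u)+\mathbb E(X-Y)^2$, (7) gives $\mathbb E\Delta\le o(\theta^2)$.

Second, the price of $X$ is rarely much above $J(u)$. Let $K\triangleq(1+u)\theta^3$, and let $G$ be the set of $x\in[-\theta^2,\theta^2]$ whose window has mass below $e^{-K}$. Any unit interval that meets $G$ has mass below $e^{-K}$, so $\pi(G)\le(2\theta^2+1)e^{-K}$. When $|Z|\le\theta$, Lemma 1(a) bounds the posterior density relative to $\pi$ by $1/N(s)\le e^{(1+u)(\theta^2+M)}$. Hence $\mathbb P(X\in G)=o(1)$. Chebyshev's inequality gives $\mathbb P(|X|>\theta^2)=o(1)$. With probability $1-o(1)$ we therefore have, by (2),

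$$
h(X)\le\tfrac12\ln(2K)\le J(u)+O(\ln\theta).\tag{9}
$$

On the event (9), write
$$\Delta=[F(\theta,X)-U(\theta)]+[J(u)-h(X)].$$
The first bracket is nonnegative, and the second is at least $-O(\ln\theta)$. Off this event, $\Delta\ge-2\theta^2$ by (6). So $\mathbb E\Delta_-=o(\theta^2)$, and hence $\mathbb E\Delta_+=o(\theta^2)$.

By Markov's inequality, with probability $1-o(1)$ we have (9), $\Delta\le\varepsilon\theta^2/2$, and $|X-Y|\le\varepsilon\theta$. Both brackets are then at most $\varepsilon\theta^2$ in absolute value. ∎

### C.2. Below the threshold

*Proof of Proposition 3.* Fix constants with
$$\tfrac15<c<\tfrac14,\qquad\kappa<\kappa'<2c,\qquad\tfrac14+c<\omega_0<\omega<\tfrac12 .$$
Choose $\varepsilon\in(0,10^{-3})$ with $(\frac12+2\sqrt\varepsilon)^2+c\le\omega_0$. By (1), $p(z)\ge\exp(-e^{\kappa'z^2})$ for large $z$. Suppose that $U_t(x)\le\omega x^2$, with $x$ large.

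*Step 1: a type whose targets are far from the default.* Let $a$ minimize $U_t(\theta)-\theta^2/2$ over $[0,x]$. The minimum is at most $-(\frac12-\omega)x^2$ and at least $-a^2/2$. Hence
$$\sqrt{1-2\omega}\;x\le a\le x,\qquad U_t(a)\le a^2/2 .$$
Let $y$ be a $2\varepsilon$-target of $a$, and put $d=2\sqrt\varepsilon\,a$. The choice of $a$ gives the first inequality in
$$U_t(a)-ad+\tfrac{d^2}2\le U_t(a-d)\le F(a-d,y)\le U_t(a)+2\varepsilon a^2-2d(a-y)+d^2 .$$
Rearranging gives $y\ge(\frac12-\sqrt\varepsilon)a$. Also $(y-a)^2\le(\frac12+2\varepsilon)a^2$, so $y\le1.71a$.

*Step 2: a cheap output at round $t+1$.* Let $\theta\in[a,a+1]$. By (6) and the Lipschitz bounds, every $\varepsilon$-target of $\theta$ is a $2\varepsilon$-target of $a$ when $a$ is large. By Proposition 1 and Step 1, her output lies in $[(\frac12-2\sqrt\varepsilon)a,\,1.75a]$ with probability at least $1/2$.

These users have mass at least $\exp(-e^{\kappa'(a+1)^2})$. The interval is covered by at most $a$ windows centered in it. Since $\kappa'<2c$, for large $a$ there is a point $b$ with
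$$(\tfrac12-2\sqrt\varepsilon)a\le b\le1.75a,\qquad h_{t+1}(b)\le ca^2 .$$

*Step 3: $U_{t'}(a)\le\omega_0a^2$ for some $t'\in\{t+1,t+2\}$.* If $b\le1.5a$, then $U_{t+1}(a)\le(a-b)^2+ca^2\le\omega_0a^2$.

Suppose that $b>1.5a$. At round $t+1$, each user $\theta\in[1.4a,1.4a+1]$ has $U_{t+1}(\theta)\le(0.35^2+c)a^2$. By (7), $W_{t+1}(\theta)\le0.38a^2$ for large $a$. This is incompatible with (8), so Case 1 above does not apply to her. Together with (3), this gives
$$\theta^{-2}\le u\le\nu^{-2}e^{0.76a^2}.$$
Apply Lemma 2(b) with $z=a$ and $L=e^{2ca^2}$. Since $0.76<4c$, her output lies in $[a,a+1]$ with probability at least $\exp(-e^{(4c+o(1))a^2})$. The mass of these users has a lower bound of the same form, because $1.96\kappa'<4c$. Since $2c<\omega_0$, for large $a$ we obtain
$$U_{t+2}(a)\le h_{t+2}(a)\le(2c+o(1))a^2\le\omega_0a^2 .$$

*Step 4: moving inward.* Choose $\rho_2\in(0,1)$ with $\sqrt{\omega_0}+1-\rho_2\le\rho_2\sqrt\omega$, and put $x'=\rho_2a$. Since $\sqrt{U_{t'}}$ is 1-Lipschitz, $U_{t'}(x')\le\omega x'^2$. The proposition holds with $\rho_1=\rho_2\sqrt{1-2\omega}$. ∎

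*Proof of Theorem 2, item 2.* Using (7) and the Lipschitz bound, enlarge $x_1$ so that two properties hold for every $x\ge\rho_1x_1$. First, $p(x)>0$. Second, $U_t(x)\le\omega x^2$ implies $W_t(\theta)\le\theta^2/2$ for all $\theta\in[x,x+1]$.

Every sufficiently large $x$ satisfies $U_0(x)\le h_0(x)\le\omega x^2$. Start from such an $x>x_1$, and apply Proposition 3 until the type first falls below $x_1$. This takes finitely many steps because $\rho_2<1$. The chain ends at a type $x'\in[\rho_1x_1,x_1]$, at a round $t\ge\ln(x/x_1)/\ln(1/\rho_1)$. By (3),
$$\mathbb V(Y_t)\ge\bigl(1-2^{-1/2}\bigr)^2\min_{z\in[\rho_1x_1,x_1]}\int_z^{z+1}\theta^2p(\theta)\,d\theta>0 .$$
This bound does not depend on $x$, and $t\to\infty$ as $x\to\infty$. ∎

*Proof of Theorem 2, item 3.* By (1), $\ln\Psi(x)\le(49\kappa+o(1))x^2$. Hence $D(x)\le(49\kappa/2+o(1))x^2$. Since $49/800<1/16$, Lemma 3 applies for some $x_0$. The right side of (4) is positive because $p$ is eventually positive. ∎

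### C.3. Above the threshold

**Plan.** Assume $\kappa>1/2$. By (1), for all large $x$,

$$
\pi_p(|\theta|>x)\le\tfrac12\exp(-e^{x^2/2}).\tag{10}
$$

Call a prior *$(\alpha,y_0)$-thin* if $\pi([y,\infty))\le\exp(-e^{\alpha y^2})$ for all $y\ge y_0$. Proposition 2 makes $\alpha$ large in finitely many rounds, without control of $y_0$. Lemma 5 then sends $\alpha$ to infinity with $y_0$ fixed. Finally, we show that the mass remaining in $[-y_0,y_0]$ concentrates at zero.

Put $C_*\triangleq R+R^2/2$. Part (a) of the next lemma adapts the edge estimate of CGM to unbounded priors.

**Lemma 4 (Outputs rarely enter a thin tail).** *Let $\pi\in\mathcal P$.*

*(a) Suppose that $a,T>0$ satisfy*

$$
\int(x-a)_+e^{Tx}\,\pi(dx)<\frac a4\,e^{-C_*T}.\tag{11}
$$

*Then a user with $u(1+|\theta|)\le T/2$ has $\mathbb P(Y\ge a)\le e^{-T^2/(8u)}$, read as $0$ if $u=0$.*

*(b) There is $y_1\ge2$, depending only on $\sigma$, with the following property. If $\pi$ is $(\alpha,y_0)$-thin with $\alpha\ge1/2$, and $y\ge\max\{y_0,y_1\}$, then (11) holds with $a=y$ and $T=e^{\alpha y^2}/y^2$.*

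*Proof of Lemma 4.* (a) Suppose that $g_u(s)\ge a$ and $us\le T$. Then $s>0$. Keeping only the negative contribution of $[-R,0]$, we get
$$0\le\int(x-a)e^{usx-ux^2/2}\pi(dx)\le\int(x-a)_+e^{Tx}\pi(dx)-\frac a4e^{-C_*T}.$$
This contradicts (11). So $Y\ge a$ requires $us>T$, and hence $\sqrt uZ>T/2$. The Gaussian tail bound gives the claim.

(b) For $x\ge y\ge2$ we have $e^{\alpha x^2}\ge Tx^2$ and $T\ge1$. Splitting into unit intervals gives
$$e^{C_*T}\int(x-y)_+e^{Tx}\pi(dx)\le\sum_{x\in\{y,y+1,\dots\}}(x+1)\,e^{-T(x^2-x-1-C_*)} .$$
For large $y$, the sum is below $1/2\le y/4$, uniformly in $T\ge1$. ∎

*Proof of Proposition 2.* The prior is fixed in this proof, and error terms may depend on it. Put $q\triangleq k/(1+k)^2$, so that $q\le1/4<c$. Define $r>0$ by $r^2=2k/(c+q)$. Then
$$cr^2=2k-qr^2=k^+,\qquad qr^2<k<k^+ .$$

*Step 1: optimal precisions.* Evaluating $F$ at $y=\theta/(1+k)$ gives $U(\theta)\le(\frac k{1+k}+o(1))\theta^2$. For $\varepsilon<1$ and large $\theta$, an $\varepsilon$-target $y$ has $|y|\le3\theta$, so $h(y)\ge ky^2-o(\theta^2)$. Completing the square gives
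$$(1+k)\Bigl(y-\frac\theta{1+k}\Bigr)^2\le(\varepsilon+o(1))\theta^2 .$$
For small $\varepsilon$, it follows that $h(y)=(q+O(\sqrt\varepsilon)+o(1))\theta^2$. Proposition 1, with $\varepsilon$ arbitrary, gives $J(u)=(q+o(1))\theta^2$. By (2) and symmetry,

$$
u=e^{(2q+o(1))\theta^2}\qquad(|\theta|\to\infty).\tag{12}
$$

*Step 2: upper bound on the next price.* Apply Lemma 2(b) to the users in $[ry,ry+1]$, with $z=y$, $b=y+3$, and $L=e^{2h(y+3)}=e^{(2k+o(1))y^2}$. These users have mass $\exp(-e^{(2cr^2+o(1))y^2})$. Using (12), we obtain
$$h_{\pi^+}(y)\le\bigl(\max\{cr^2,\ qr^2,\ 2k-qr^2\}+o(1)\bigr)y^2=(k^++o(1))y^2 .$$

*Step 3: lower bound on the next price.* Users with $|\theta|>ry$ have mass $\exp(-e^{(2k^++o(1))y^2})$. By (12) and (3), all other users have $u\le e^{(2qr^2+o(1))y^2}$, uniformly.

Fix $\alpha$ with $\max\{1/2,2qr^2\}<\alpha<2k$. Summing over windows shows that $\pi$ is $(\alpha,y_0)$-thin for some $y_0$. By Lemma 4, each user with $|\theta|\le ry$ has
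$$\mathbb P(Y\ge y)\le\exp\bigl(-e^{(2\alpha-2qr^2+o(1))y^2}\bigr).$$
The window centered at $y+1$ lies in $[y,\infty)$. Hence $\liminf_yh_{\pi^+}(y)/y^2\ge\min\{k^+,\alpha-qr^2\}$. Letting $\alpha\uparrow2k$ completes the proof. ∎

**Lemma 5 (Very thin tails keep thinning).** *There is $y_2\ge y_1$, depending only on the population, with the following property. If $\pi\in\mathcal P$ is $(\alpha,y_0)$-thin with $\alpha\ge4096$ and $y_0\ge y_2$, then:*

*(a) every optimal precision satisfies $J(u)\le2|\theta|\max\{y_0,2|\theta|/\sqrt\alpha\}+1$;*

*(b) $\pi^+$ is $(5\alpha/4,y_0)$-thin.*

*Proof of Lemma 5.* Let $y\ge y_0$ and $A\triangleq\alpha y^2$. Since $A\ge y_2^2$, we may take $A$ as large as needed. Consider a user with

$$
|\theta|\le2\sqrt A\qquad\text{and}\qquad J(u)\le A/4+1.\tag{13}
$$

By (3), $u\le\nu^{-2}e^{2+A/2}$. The number $T$ in Lemma 4(b) is at least $e^A/A$. For large $A$, Lemma 4(a) therefore applies and gives

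$$
\mathbb P(Y\ge y)\le\exp\Bigl(-\frac{\nu^2e^{3A/2-2}}{8A^2}\Bigr)\le\tfrac12\exp(-e^{5A/4}).\tag{14}
$$

(a) By symmetry, let $\theta\ge0$. Take $y=\max\{y_0,2\theta/\sqrt\alpha\}$. Then $J(u)\le\theta^2\le A/4$, so (13) holds. By (14), $\theta^2\,\mathbb P(Y\ge y)\le1$. Hence
$$\mathcal E(\theta,u)\ge\mathbb P(Y<y)\,(\theta-y)_+^2\ge\theta^2-2\theta y-1 .$$
Since $\mathcal E(\theta,u)+J(u)\le\theta^2$, the claim follows.

(b) Fix $y\ge y_0$. If $|\theta|\le2\sqrt A$, then (a) gives $J(u)\le16A/\sqrt\alpha+1\le A/4+1$, so (14) applies. By (10), the remaining users have mass at most $\frac12\exp(-e^{2A})$. Adding the two bounds gives $\pi^+([y,\infty))\le\exp(-e^{5A/4})$. ∎

*Proof of Theorem 2, item 1.*

*Step 1: the far tail disappears.* If $\kappa=\infty$, then $\pi_0$ is $(4096,y_0)$-thin for some $y_0\ge y_2$. If $\kappa<\infty$, then $h_0(y)/y^2\to c=\kappa/2$. By Proposition 2, the limit of $h_t(y)/y^2$ grows geometrically in $t$. So some $\pi_t$ is $(4096,y_0)$-thin for some $y_0\ge y_2$.

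In both cases, Lemma 5 shows that the later priors are $(\alpha_t,y_0)$-thin, with $y_0$ fixed and $\alpha_t\to\infty$. Summing over unit intervals gives

$$
\int_{[y_0,\infty)}x^2e^{Tx}\,\pi_t(dx)\to0\qquad\text{for each fixed }T\ge0.\tag{15}
$$

*Step 2: the remaining support erodes.* This step adapts the excess argument in the proof of Theorem 3 of CGM. Precisions are now unbounded across users, so we truncate the population at a level that depends on the excess. For $a\ge0$, let
$$\Lambda(a)\triangleq\limsup_{t\to\infty}\int(x-a)_+\,\pi_t(dx).$$
This function is nonincreasing and 1-Lipschitz, and $\Lambda(y_0)=0$ by (15). Let $a_*$ be its smallest zero, and suppose that $a_*>0$.

For $a\in[a_*/2,a_*)$ we have $0<\Lambda(a)\le a_*-a$. Hence $L\triangleq-\ln\Lambda(a)$ tends to infinity as $a\uparrow a_*$. Put
$$T\triangleq\frac L{2(y_0+C_*)},\qquad\Theta\triangleq2\sqrt{\ln L}.$$
Fix $a$ so close to $a_*$ that $a_*-a<1$, that (10) holds at $\Theta$, and that
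$$2e^{-L/2}<\frac a4,\qquad\nu^{-2}e^{4\Theta y_0+2}\le\sqrt L\le\frac T{2(1+\Theta)},\qquad e^{-L^2}+e^{-T^2/(8\sqrt L)}\le e^{-L}.$$

For all large $t$, splitting the integral at $y_0$ and using (15) gives
$$\int(x-a)_+e^{Tx}\pi_t(dx)\le2e^{Ty_0-L}=2e^{-L/2}e^{-C_*T}.$$
Thus (11) holds. For large $t$, Lemma 5(a) also gives $J(u)\le2\Theta y_0+1$ whenever $|\theta|\le\Theta$. By (3), these users have $u\le\sqrt L$. Applying Lemma 4(a) to them and (10) to the others, we obtain
$$\pi_{t+1}([a,\infty))\le e^{-T^2/(8\sqrt L)}+e^{-L^2}\le e^{-L}.$$

Now integrate the inequality $(x-a)_+\le(a_*-a)\mathbf 1\{x\ge a\}+(x-a_*)_+$ and take upper limits. This gives
$$e^{-L}=\Lambda(a)\le(a_*-a)e^{-L}+\Lambda(a_*)<e^{-L},$$
a contradiction. Therefore $a_*=0$.

*Step 3: the variance vanishes.* By symmetry, $\Lambda(0)=0$ means that $\int|x|\,\pi_t(dx)\to0$. Together with (15), this gives
$$\mathbb V(Y_{t-1})=\int x^2\,\pi_t(dx)\le y_0\int|x|\,\pi_t(dx)+2\int_{[y_0,\infty)}x^2\,\pi_t(dx)\longrightarrow0 .$$
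This proves item 1. ∎
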